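# Learning at No Cost in Gain: Minimax Dual Control of Finitely Many Fast-Sampled Plants with Distinct Input Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown linear plant with measured state belongs to a finite set of models with distinct input matrices, and a static feedback is given for each model. We show that, for a short enough sampling period, one randomized controller achieves on every model the mean-square $\ell_2$-gain of that model's own feedback, with no extra factor or additive term. The disturbance may depend on the model and on the entire past, but not on the controller's current random draws. When the given feedbacks are $H_\infty$ optimal, this solves the minimax dual control problem exactly. For $N$ normalized models with $m$ inputs and input matrices $\delta$ apart, a period of order $\delta^2/(m\log N)$ suffices, and some model sets require that order. Asymptotic versions hold for compact sets with positive definite costs, if the input matrix determines the model or takes finitely many values. Deterministic controllers can be worse by an arbitrarily large factor.

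## I. Introduction

A controller that must learn its plant is expected to reject disturbances less well than one that knows the plant. We study this loss in the following setting.

**Problem:** *Given a sampling period $h>0$ and a set $\mathcal M$ of triples $(A,B,M)$ with $M\succeq0$, consider*
$$x_{t+1}=x_t+h(Ax_t+Bu_t+w_t),\qquad x_0=0,\tag{1}$$
*with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. Find the infimum $\gamma_h(\mathcal M)$ of all $\gamma$ for which a single, possibly randomized, control law gives*
$$\mathbb E\sum_{t=0}^{T-1}|(x_t,u_t)|_M^2\le\gamma^2\,\mathbb E\sum_{t=0}^{T-1}|w_t|^2\tag{2}$$
*for all $T$, all models and all disturbances. Here $w_t$ may depend on the model and on everything that precedes the controller's random draws at time $t$.*

This is the linear quadratic problem of Rantzer [1], with his $(A,B,w,\gamma)$ written as $(I+hA,hB,hw,\gamma/h)$. In [1] the gain bound is posed for fixed disturbance sequences. Our larger class also gives robustness, by the small gain argument, to unmodelled dynamics that are strictly causal in $u$.

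The main result, Theorem 1, concerns finitely many models with distinct input matrices. Below an explicit positive sampling period, the loss from not knowing the model is exactly zero. The period depends on the size of the feedbacks to be matched. The plants may be unstable, underactuated and of any order, and no common stabilizing feedback is assumed.

The mechanism is as follows. To exhaust a gain bound, the disturbance must follow the worst case of the true model, and every deviation leaves slack in (2). If the controller probes at rare random times, the disturbance must deviate in many samples to spoil one probe. The resulting slack pays for all the probing and all the mistakes.

Theorem 2 gives asymptotic versions for two kinds of compact model sets. Theorem 3 shows that the condition on $h$ has the right order for some model sets. Section VII gives the optimal gain in closed form for a class of multivariable plants.

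The results need exact state measurements, and the disturbance must not react to the input within the same sample. Unmodelled actuator lag is therefore not covered. The numerical constants are crude and are not meant as design values.

## II. Notation

We write $|x|_M^2=x^\top Mx$, and $(x,u)$ for a stacked vector. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Logarithms are natural.

A *control law* computes $u_t$ measurably from $x_0,\dots,x_t$ and independent random draws $\omega_0,\dots,\omega_t$. A *disturbance* is a square integrable process adapted to a filtration $\mathcal F_t$, where $\omega_t$ is independent of $\mathcal F_t$ and $\mathcal F_{t+1}$-measurable. A law has *gain at most $\gamma$* on a model if (2) always holds for that model. In one-step calculations we drop the index $t$, write $x_+$ for the next state, and condition on $\mathcal F_t$.

With $y=(x_+-x)/h=Ax+Bu+w$, define
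$$J(x,u,w)=2x^\top Py+h|y|_P^2+|(x,u)|_M^2-\gamma^2|w|^2.\tag{3}$$
The first two terms add up to $(|x_+|_P^2-|x|_P^2)/h$.

Randomization does not help for a single known model, even against fixed sequences $w$. The means $(\mathbb Ex_t,\mathbb Eu_t)$ satisfy (1), cost no more by Jensen's inequality, and can be generated by a deterministic causal law. If $M\succ0$ and $\gamma$ exceeds the optimal gain of that model, standard $H_\infty$ theory [2, Ch. 3] gives $K$ and $P\succeq0$ such that $J(x,Kx,w)\le0$ for all $x,w$.

## III. Background

Feldbaum [3] identified the conflict between probing and regulation. Worst-case formulations appear in [4], [5]. For finite model sets, Rantzer [6] bounded the gain of a deterministic controller by matrix inequalities, and named an exact formula for the minimal gain as a goal. Explicit Bellman solutions with randomized inputs are given for structured model sets in [1], [7], [8]. Ho [9] found the exact peak value in a scalar problem. Chen and Hazan [10] showed that the cost of learning can be exponential in the dimension when sampling is not fast.

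In [1], [6], the disturbance is eliminated by letting the adversary select the next state. This is exact for deterministic laws. Section VII shows that for randomized laws it can lose an unbounded factor. We therefore work directly with (2) and use no result of [1].

Closest in spirit are Miller and Rossi [11] and Miller and Chen [12]. They obtain near-optimal quadratic and $H_\infty$ performance for finite sets of continuous-time plants, using deterministic periodic controllers. In (1), an unfiltered disturbance enters beside the input and can cancel any deterministic probe. Section VII shows that deterministic laws then need not come close to optimal.

Several ingredients are classical. Random inputs identify parameters under noise that is independent of them [13], [14], much as random codes defeat jamming [15]. Our weights and resets are related to those in prediction with expert advice [16], [17]. The new element is a probe whose amplitude shrinks with confidence, together with a storage function that charges its entire cost to the disturbance.

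## IV. Solution for Finite Model Sets

**Theorem 1.** *Consider models $(A_i,B_i,M_i)$, $i=1,\dots,N$, with $N\ge2$ and $M_i\succeq0$. Suppose that $u=K_ix$ has gain at most $\gamma_i>0$ on model $i$. Choose the unit of $u$ so that all $\|K_i\|\le1$, and let $\alpha,\delta>0$ satisfy*
$$\|A_i\|,\|B_i\|\le\alpha,\qquad\|M_i\|\le\alpha^2\gamma_i^2,\qquad\|B_i-B_j\|_F\ge\delta\quad(i\ne j).\tag{4}$$
*There is a universal constant $c>0$ such that, if*
$$h\le\frac{c\,\delta^2}{\alpha^3\,m\log N},\tag{5}$$
*then one control law has gain at most $\gamma_i$ on model $i$ for every $i$. In particular, if each $\gamma_i$ is the optimal gain of its model, then $\gamma_h(\mathcal M)=\max_i\gamma_i$.*

*Proof.* We take $c=10^{-17}$. Replace $(h,A_i,B_i,w,M_i,\delta)$ by
$$\big(\alpha h,\;A_i/\alpha,\;B_i/\alpha,\;w/\alpha,\;M_i/(\alpha\gamma_i)^2,\;\delta/\alpha\big).$$
This reduces the problem to $\alpha=\gamma_i=1$. Put
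$$p=4\cdot10^{-12}\,\delta^2/m,\qquad \ell=1+\log(1+N).$$
We have $\delta^2\le4m$ and $2\le\ell\le4\log N$. Hence $p<1$, and (5) gives $h\le1/200$ and $\ell h\le p/30000$.

*Step 1: The slack of a known model.* Fix a model, drop its index, and put $F=A+BK$. For the loop $u=Kx$ started at $x$, consider the available storage [18]
$$\sup_{T\ge0,\;w}\;h\sum_{t<T}\big(|(x_t,Kx_t)|_M^2-|w_t|^2\big).$$
The state can be driven from $0$ to $x$ along a straight line in $\lceil1/h\rceil$ steps with $|w_t|\le3|x|$. By the gain bound, the supremum is therefore at most $10|x|^2$. It is an increasing limit of quadratic forms, so it equals $|x|_P^2$ with $0\preceq P\preceq10I$. Dynamic programming gives $J(x,Kx,w)\le0$.

As a function of $w$, this expression has quadratic part $-|w|^2_{I-hP}$. Its maximizer is $Lx$, where
$$L=(I-hP)^{-1}P(I+hF),\qquad\|L\|\le11.$$
Consequently
$$J(x,Kx,w)\le-0.95|v|^2,\qquad v:=w-Lx.\tag{6}$$
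Let $L_j$ be this matrix for model $j$.

*Step 2: The control law.* The controller keeps weights $q_1,\dots,q_N\ge1$, all initially $1$. Put $Q=\sum_jq_j$ and $r=\sqrt{N/Q}$. In each sample it does the following, with independent draws.

1. Draw an index $i$ with probability $q_i/Q$.
2. With probability $p$, *probe*: set $d=r|x|\xi/\sqrt{mp}$ with $\xi\sim\mathcal N(0,I_m)$. Otherwise set $d=0$. Apply $u=K_ix+d$ and observe $y$.
3. After a probe, say that model $j$ *passes* if
$$|y-A_jx-B_ju-L_jx|\le1000\,r|x|.$$
Replace $q_j$ by $2q_j$ if it passes, and by $(q_j+1)/2$ otherwise.
4. If $|x_+|^2>(1+30h)|x|^2$, reset all weights to $1$ with probability $1-(1+30h)|x|^2/|x_+|^2$.

Let $\theta$ be the true model. Quantities without an index refer to it. Define
$$z=\frac{q_\theta}N,\qquad W=\frac1N\sum_{j\ne\theta}q_j,\qquad\pi=\frac W{W+z}.$$
Thus $\pi$ is the probability of drawing a wrong index. Since $W\ge1/2$, we have $r^2=1/(W+z)\le2\pi$ and
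$$\mathbb E|d|^2=r^2|x|^2\le2\pi|x|^2.$$

*Step 3: The cost of probes and mistakes.* Write $u=Kx+e$. Then $|\mathbb Ee|\le2\pi|x|$ and $\mathbb E|e|^2\le6\pi|x|^2$. Using $P(x+h(Fx+w))=Lx+hPv$, expansion of (3) gives
$$J(x,u,w)=J(x,Kx,w)+2e^\top b+e^\top(M_{uu}+hB^\top PB)e,$$
where
$$b=B^\top(Lx+hPv)+(M_{ux}+M_{uu}K)x.$$
The vector $b$ is $\mathcal F_t$-measurable and satisfies $|b|\le13|x|+0.05|v|$. Also $\|M_{uu}+hB^\top PB\|\le1.05$. Together with (6), this yields
$$\mathbb EJ(x,u,w)\le60\pi|x|^2-0.8|v|^2.\tag{7}$$

*Step 4: The effect of a probe.* Define
$$U=\frac{W^2+5}z,\qquad\phi(U)=\log(1+U)+\frac UN,\qquad\psi=U\phi'(U)=\frac U{1+U}+\frac UN.$$
We claim that
$$\pi\le\psi,\qquad\phi(U)\le\ell\psi,\qquad\phi(U)\le7\ell\ \text{ after a reset}.\tag{8}$$
The first bound follows from $U\ge W/z$. For the second, use
$$\log(1+U)\le\frac U{1+U}\big(1+\log(1+U)\big),\qquad\log(1+U)\le\log(1+N)+\frac UN,$$
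and $\ell\ge2$. After a reset, $U\le6N$ and $\psi\le7$, which gives the third.

Suppose $x\ne0$ and condition on a probe. For any vector $g$, any matrix $D$ with singular values $\sigma_k$ and $\|D\|_F\ge\delta$, and any $\tau>0$,
$$\mathbb Ee^{-|g+D\xi|^2/(2\tau^2)}\le\prod_k(1+\sigma_k^2/\tau^2)^{-1/2}\le\tau/\delta.$$
Hence $\mathbb P(|g+D\xi|\le\tau)\le2\tau/\delta$. For $j\ne\theta$, the tested residual is $(B-B_j)d$ plus a vector independent of $\xi$. Take $\tau=1000\sqrt{mp}=\delta/500$. It follows that a wrong model passes with probability at most $1/250$, whatever the disturbance does.

Let hats denote values after the tests and before a possible reset. Let $S$ be the sum of $q_j/N$ over the wrong models that pass. Then
$$\widehat W\le\tfrac12+\tfrac12W+\tfrac32S,\qquad\mathbb ES^2\le W\,\mathbb ES\le W^2/250.$$
By Minkowski's inequality,
$$\mathbb E\widehat W^2\le(0.5+0.6W)^2\le0.4W^2+2.5.$$

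The residual of the true model is $v$, so the outcome of its test is $\mathcal F_t$-measurable. If it passes, then $\hat z=2z$ and $\mathbb E\widehat U\le0.75U$. If it fails, then $\hat z\ge z/2$ and
$$\mathbb E\widehat U\le\frac{0.8W^2+15}z=0.9U+\frac{10.5-0.1W^2}z.$$
The last term is at most $11/z$, and it is negative when $W\ge11$. When $W<11$, the bound $Nz\ge1$ gives
$$\frac{\phi'(U)}z=\frac1{z+W^2+5}+\frac1{Nz}\le r^2+12r^2.$$
Since $\phi$ is concave and increasing, in all cases
$$\mathbb E\phi(\widehat U)\le\phi(U)-\psi/10+143\,r^2\,\mathbf 1\{|v|>1000\,r|x|\}.$$
Multiply by $|x|^2$ and remove the conditioning on a probe, with $\widehat U=U$ when there is none. This gives
$$|x|^2\,\mathbb E\phi(\widehat U)\le|x|^2\phi(U)-\frac p{10}\psi|x|^2+143\cdot10^{-6}p|v|^2,\tag{9}$$
which also holds for $x=0$.

*Step 5: Motion of the state.* We have $y=(A+BK_i+L)x+Bd+v$, so
$$|x_+|^2\le\big((1+13h)|x|+h|Bd+v|\big)^2\le(1+30h)|x|^2+2h|Bd+v|^2.$$
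The reset rule and (8) therefore give
$$\mathbb E\big[\phi(U_+)|x_+|^2\big]\le(1+30h)|x|^2\,\mathbb E\phi(\widehat U)+14\ell h\big(|v|^2+2\psi|x|^2\big).$$
Insert (9), and use (8) and $1000\ell h/p\le1/30$:
$$\begin{aligned}\frac{1000}p\Big(\mathbb E\big[\phi(U_+)|x_+|^2\big]-\phi(U)|x|^2\Big)&\le(1-100+1)\psi|x|^2+(0.2+0.5)|v|^2\\&\le-98\pi|x|^2+0.7|v|^2.\end{aligned}\tag{10}$$
Adding (7) and (10) shows that the nonnegative function
$$V(x,q)=\frac1h|x|_P^2+\frac{1000}p\phi(U)|x|^2$$
satisfies the Bellman inequality
$$\mathbb E\big[V(x_+,q_+)+|(x,u)|_M^2\big]\le V(x,q)+|w|^2.$$
Since $V(0,q)=0$, summation over time proves (2). ∎

*Remark 1.* In normalized units, summing (10) gives
$$\mathbb E\sum_{t<T}|d_t|^2\le\frac1{70}\,\mathbb E\sum_{t<T}|w_t-Lx_t|^2.$$
The probing energy is thus bounded by the deviation from the worst-case disturbance. A bound by the disturbance energy itself would leave a positive loss in gain.

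## V. Compact Model Sets

Let $\gamma_\infty(A,B,M)$ be the infimal $H_\infty$ gain of $\dot x=Ax+Bu+w$ under stabilizing static state feedback, with value $\infty$ if there is no such feedback. Let $\mathcal M_B$ be the set of models in $\mathcal M$ with input matrix $B$.

**Theorem 2.** *Let $\mathcal M$ be compact, with $M\succ0$ for every model.*

*(i) If no two models share an input matrix, then*
$$\lim_{h\to0}\gamma_h(\mathcal M)=\sup_{(A,B,M)\in\mathcal M}\gamma_\infty(A,B,M).$$

*(ii) If $B$ takes finitely many values, then for every $\gamma>0$ there are $C,h_0>0$ with the following property. If $h\le h_0$ and each $\mathcal M_B$ admits a law with gain at most $\gamma$, then $\gamma_h(\mathcal M)\le\gamma+Ch^{1/12}$.*

Part (i) covers known $A$ and $M$ with any compact set of input matrices. Part (ii) allows any compact uncertainty in $A$ and $M$, and says that being told $B$ is asymptotically worth nothing.

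*Proof of (i).* If $\gamma>\gamma_h(\mathcal M)$, each model has $K$ and $P\succeq0$ with $J(x,Kx,w)\le0$. Dropping $h|y|_P^2$ from (3) leaves the continuous-time dissipation inequality, which implies stability because $M\succ0$. Hence $\gamma_h(\mathcal M)\ge\sup\gamma_\infty$.

Conversely, let $\gamma>\sup\gamma_\infty$. By the bounded real lemma, each model has $Y\succ0$ and $Z$ with
$$AY+BZ+(AY+BZ)^\top+\gamma^{-2}I+\begin{bmatrix}Y\\Z\end{bmatrix}^\top M\begin{bmatrix}Y\\Z\end{bmatrix}\prec0.$$
This condition is open in the model and convex in $(Y,Z)$. A partition of unity therefore gives a solution that is continuous on $\mathcal M$. Put $P=Y^{-1}$ and $K=ZY^{-1}$. By compactness there is $\varepsilon>0$ such that, for all models,
$$2x^\top P(Ax+BKx+w)+|(x,Kx)|_M^2-\gamma^2|w|^2\le-4\varepsilon|(x,w)|^2.$$
Injectivity and compactness make $K$ a continuous function of $B$. Extend it continuously to a closed Frobenius ball containing all input matrices, and let $\Pi$ be the projection onto that ball.

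With $r=h^{1/4}$, $\mu=h^{1/2}$ and $\xi$ uniform on $\{\pm1\}^m$, use
$$u=K(\hat B)x+r|x|\xi,\qquad\hat B_+=\Pi\big[\hat B+\mu\,(y/|x|-r\hat B\xi)\xi^\top\big].$$
The estimate starts in the ball and is not updated when $x=0$. Constants below do not depend on $h$ or on the model.

Put $\Delta=\hat B-B$ and $g=Ax+BK(\hat B)x+w$. Before projection, the new error is $\Delta(I-\mu r\xi\xi^\top)+\mu g\xi^\top/|x|$. The cross term in its square is odd in $\xi$, so
$$|x|^2\,\mathbb E\|\Delta_+\|_F^2\le(1-2\mu r+m\mu^2r^2)\|\Delta\|_F^2|x|^2+m\mu^2|g|^2.$$
Moreover, $\Delta_+$ is bounded and $|x_+|^2\le|x|^2+Ch|(x,w)|^2$. For small $h$ it follows that
$$\mathbb E\big[\|\Delta_+\|_F^2|x_+|^2\big]-\|\Delta\|_F^2|x|^2\le-h^{3/4}\|\Delta\|_F^2|x|^2+C_1h|(x,w)|^2.$$
On the other hand,
$$J(x,u,w)\le(-4\varepsilon+Cr)|(x,w)|^2+C\|K(\hat B)-K(B)\|\,|x|^2.$$
By uniform continuity, the last term is at most $(\varepsilon+C_2\|\Delta\|_F^2)|x|^2$. The function
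$$V=h^{-1}\big(|x|_P^2+(\varepsilon/C_1)\|\Delta\|_F^2|x|^2\big)$$
thus satisfies $\mathbb E[V_++|(x,u)|_M^2]\le V+\gamma^2|w|^2$ once $Cr\le2\varepsilon$ and $\varepsilon h^{-1/4}\ge C_1C_2$. Summation gives (2). ∎

*Proof of (ii).* Let $\mu_B$ be the law for $\mathcal M_B$. Put $\varepsilon=h^{1/6}$ and divide time into windows $l=0,1,\dots$ of $k=\lceil\varepsilon/h\rceil$ samples. Let $X_l=|x_{lk}|$. Constants $C$ depend only on $\mathcal M$ and $\gamma$.

*The law.* In window $l$, apply $u_t=\tilde u_t+d_t$, where $d_t=\varepsilon X_l\xi_t$ and $\xi_t$ is uniform on $\{\pm1\}^m$. At the end of the window, let $\hat B_l$ be the input matrix nearest to
$$(k\varepsilon X_l)^{-1}\sum y_t\xi_t^\top,$$
with an arbitrary choice if $X_l=0$.

In window $0$, set $\tilde u=0$. In window $l\ge1$, let $\mu_{\hat B_{l-1}}$ generate $\tilde u$, subject to the cap $h\sum|\tilde u_t|^2\le X_{l-1}^2/\varepsilon$. The first input that would exceed the cap is scaled down to meet it, and $\tilde u=0$ for the rest of the window.

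A *run* of the inner law ends when the cap intervenes or the estimate changes. A new run begins at the start $s$ of the next window. It uses fresh draws and is fed the signal $\tilde x_t=x_t-e_t$, where $e_t=(1-h)^{t-s}x_s$.

*Estimates.* Pad the disturbance with zeros so that the horizon consists of whole windows. Put
$$E_l=h\sum_{\text{window }l}\big(|x_t|^2+|\tilde u_t|^2+|d_t|^2+|w_t|^2\big),\qquad\mathcal E=\mathbb E\sum_lE_l.$$
The caps make $\mathcal E$ finite. The Cauchy–Schwarz inequality gives
$$|x_t-x_{t'}|^2\le C\varepsilon E_l\qquad\text{for }lk\le t,t'\le(l+1)k.\tag{11}$$
Averaging over the window yields $\varepsilon X_l^2\le CE_l$, and hence $\mathbb E\,h\sum|d_t|^2\le C\varepsilon^2\mathcal E$.

The terms
$$y_t\xi_t^\top-\varepsilon X_lB=(Ax_t+B\tilde u_t+w_t)\xi_t^\top+\varepsilon X_lB(\xi_t\xi_t^\top-I)$$
are martingale differences. Since the input matrices are separated, Chebyshev's inequality gives
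$$\mathbb E\big[X_l^2\,\mathbf 1\{\hat B_l\ne B\}\big]\le Ch\varepsilon^{-4}\,\mathbb EE_l=C\varepsilon^2\,\mathbb EE_l.\tag{12}$$
By the cap, the expected energy of $\tilde u$ in windows with a wrong estimate is at most $C\varepsilon\mathcal E$.

Call window $l$ *irregular* if $l=0$, if $\hat B_{l-1}\ne B$, or if the cap intervenes. In the last case $X_{l-1}^2\le\varepsilon E_l$. With (11), (12) and $x_0=0$, this gives
$$\mathbb E\sum_{l\text{ irregular}}\ \max_{lk\le t\le(l+1)k}|x_t|^2\le C\varepsilon\mathcal E.\tag{13}$$

*The gain.* A run with the correct $B$ starts at the end of an irregular window, and $h\sum|e_t|^2\le|x_s|^2$. By (13), the signals $e$ of all correct runs have total expected energy at most $C\varepsilon\mathcal E$. During such a run, $\tilde x$ starts at zero and obeys (1) with disturbance
$$\tilde w=w+Bd+(A+I)e.$$
Set $\tilde w=0$ when the run is not active. It is then a valid disturbance for $\mu_B$, with $\xi_t$ added to $\mathcal F_t$. We may therefore apply the gain bound of $\mu_B$ for each starting time and add the results.

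Let $a_t$ be the $M$-norm of $\tilde x_t$ stacked with the unscaled inner input during correct runs, and zero at other times. Every time outside a correct run, and every scaled input, lies in an irregular window. The preceding bounds thus give $|(x_t,u_t)|_M\le a_t+b_t$ with $\mathbb E\,h\sum b_t^2\le C\varepsilon\mathcal E$.

Put $R^2=\mathbb E\,h\sum|(x_t,u_t)|_M^2$ and $D^2=\mathbb E\,h\sum|w_t|^2$. Minkowski's inequality gives
$$R\le\gamma D+C\sqrt{\varepsilon\mathcal E}.$$
Since $M$ is uniformly positive definite, $\mathcal E\le C(R^2+D^2)$ for small $\varepsilon$. Hence $R\le(\gamma+C\sqrt\varepsilon)D$. ∎

*Remark 2.* Uncertainty in $A$ alone can remain costly. For $j=1,\dots,m$, consider
$$x_+=x+h(x+z^j+w),\qquad z_+=z+h(-z+u+w'),$$
with $x\in\mathbb R$, $z\in\mathbb R^m$ and $M=I$. If $j$ is known, the input $u^j=-4x-2z^j$, with the other inputs zero, has a gain bounded independently of $m$ and $h\le1$.

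If $j$ is unknown, take $w'=0$, $w_0=1$ and $w_t=-z_t^j$ for $t\ge1$. Then $x_t\to\infty$, and the distribution of the data does not depend on $j$. Averaging (2) over $j$ forces $\gamma^2>m$.

## VI. Necessity of Fast Sampling

The next result shows that the constant in (5) cannot be made arbitrarily large. In the model sets used, $\log N$ is proportional to $m$.

**Theorem 3.** *For every $g\ge2$ there are $\alpha,C,m_0$ such that, for every $m\ge m_0$ and $0<\delta\le1$, some set of $N\ge2$ models with one state and $m+1$ inputs has the following properties.*

*(i) For all $h\le1$, there are feedbacks with $\|K_j\|\le1$ and gain at most $\gamma_j=2$, and (4) holds.*

*(ii) If $C\delta^2/(m\log N)\le h\le1$, no law has gain at most $g$ on all the models, even against fixed disturbance sequences.*

*Proof.* Choose $H\ge3$ such that
$$(2^{H-3}-1)^2>D:=2g^2(H+1).$$
Put $\eta=1/(512D)$, $C=128D/\eta^4$ and $N=\lfloor e^{m\eta^2/4}\rfloor$. Random sign vectors and Hoeffding's inequality give unit vectors $b_1,\dots,b_N\in\mathbb R^m$ with $b_i^\top b_j\le\eta$ for $i\ne j$. Choose $m_0$ so that $\log N\ge m\eta^2/8$ and $\eta\log N\ge\log2$ whenever $m\ge m_0$.

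Write $u=(u^0,u')\in\mathbb R\times\mathbb R^m$. Model $j$ has $A_j=1$ and
$$B_ju=4\delta\,b_j^\top u'+4(1-\delta)u^0,$$
$$|(x,u)|_{M_j}^2=x^2+|u|^2+\eta^{-1}(1-\delta)^2(u^0-b_j^\top u')^2.$$
The feedback $u=-\frac12(1,b_j)x$ gives $x_+=(1-h)x+hw$ and cost $1.5x^2$. This proves (i) with $\alpha=4+\eta^{-1/2}$.

For (ii), suppose that gain $g$ is achieved. Draw the model $\theta$ uniformly. For $t<T=\lceil H/h\rceil$, let $w_t=1+\zeta_t$, with independent standard Gaussians $\zeta_t$ drawn in advance. Averaging the gain bound gives, for each model,
$$\mathbb E\,h\sum_{t<T}|(x_t,u_t)|^2_{M_j}\le D.\tag{14}$$

Let $\mathcal Y$ consist of the controller's draws and the observed states up to time $T$. We first bound the mutual information $I(\theta;\mathcal Y)$ by a Gaussian mixture argument, as in [19]. Let $\mathbb P_b$ be the distribution of $\mathcal Y$ when $b_\theta$ is replaced by $b$. Let $\mathbb Q$ be its average over $b\sim\mathcal N(0,\sigma^2I)$. With $s\sim\mathcal N(0,\sigma^2I)$, a change of variables gives
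$$\frac{d\mathbb Q}{d\mathbb P_{b_j}}=\mathbb E_s\exp\Big(-\frac{1+2b_j^\top s}{2\sigma^2}+\sum_{t<T}\big[4\delta\zeta_t\,s^\top u_t'-8\delta^2(s^\top u_t')^2\big]\Big).$$
By Jensen's inequality and (14),
$$\mathrm{KL}(\mathbb P_{b_j}\,\|\,\mathbb Q)\le\frac1{2\sigma^2}+\frac{8\delta^2\sigma^2D}h.$$
Optimizing over $\sigma$ and using the assumption on $h$, we obtain
$$I(\theta;\mathcal Y)\le4\delta\sqrt{D/h}\le\eta\log N.$$

Let $\pi_j$ be the posterior probability of model $j$. Fano's inequality gives
$$\mathbb E\max_j\pi_j\le\frac{I(\theta;\mathcal Y)+\log2}{\log N}\le2\eta.$$
Since $|\sum_j\pi_jb_j|^2\le\max_j\pi_j+\eta$, it follows that
$$\big(\mathbb E\,b_\theta^\top u_t'\big)^2\le3\eta\,\mathbb E|u_t'|^2.$$

Put $a_t=\mathbb E\,B_\theta u_t$. The identity $B_\theta u=4b_\theta^\top u'+4(1-\delta)(u^0-b_\theta^\top u')$ and (14) give
$$h\sum_{t<T}a_t^2\le32(3\eta D+\eta D)=1/4.$$
By the Cauchy–Schwarz inequality and $1+h\ge2^h$,
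$$\mathbb Ex_t=h\sum_{\tau<t}(1+h)^{t-1-\tau}(1+a_\tau)\ge\tfrac12(1+h)^t-1\ge2^{ht-1}-1.$$
At least $1/h$ times satisfy $H-2\le ht<H$. Hence $\mathbb E\,h\sum_{t<T}x_t^2\ge(2^{H-3}-1)^2>D$, contradicting (14). ∎

## VII. Example with Explicit Solution

Let $\mathcal M$ consist of finitely many triples $(A_i,B_i,I)$, with $A_i$ symmetric and negative definite and the $B_i$ distinct. For all sufficiently small $h>0$,
$$\gamma_h(\mathcal M)=\max_i\big\|(A_i^2+B_iB_i^\top)^{-1}\big\|^{1/2},\tag{15}$$
and the infimum is attained.

To see this, put $G_i=A_i^2+B_iB_i^\top$. In our scaling, Lidström, Pates and Rantzer [20, Thm. 1] show that $u=B_i^\top A_i^{-1}x$ has gain $\|G_i^{-1}\|^{1/2}$ on model $i$ whenever $hG_i\prec-A_i$. Neither the feedback nor the gain depends on $h$, so Theorem 1 gives the upper bound.

Conversely, apply a constant disturbance $w$ under any law with gain at most $\gamma$. Let $\bar x,\bar u$ be the averages of $\mathbb Ex_t,\mathbb Eu_t$ over $t<T$. By (2), $|(\bar x,\bar u)|\le\gamma|w|$ and $|\mathbb Ex_T|=O(\sqrt T)$. Thus
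$$A_i\bar x+B_i\bar u+w=\frac{\mathbb Ex_T}{hT}\to0.$$
The least squared norm of a solution to $A_ix+B_iu=-w$ is $w^\top G_i^{-1}w$. Hence $\gamma^2\ge\|G_i^{-1}\|$, proving (15). Only fixed disturbances were used for this lower bound, so (15) is also the value of the gain problem as posed in [1].

As a special case, take $n=1$, $A=-1$, and let $B$ range over the $2m$ rows $\pm\sqrt m\,e_j^\top$, where the $e_j$ are the coordinate vectors. For small $h$,
$$\gamma_h(\mathcal M)=\frac1{\sqrt{m+1}}.$$
For deterministic laws, the optimal gain is $1$ for every $h\le1$, and it is attained by $u=0$. Indeed, take $w_t=1-Bu_t$. All models then produce the same state sequence, with $x_t\to1$, and hence the same inputs. Averaging (2) over the models gives
$$\sum_{t<T}\big(x_t^2+|u_t|^2\big)\le\gamma^2\sum_{t<T}\big(1+|u_t|^2\big),$$
which fails for large $T$ if $\gamma<1$.

The same argument, with expectations, applies to randomized laws if the adversary selects the state sequence, as in the reformulation in [1]. That formulation finds no benefit from feedback in this example. In the original problem (2), a randomized controller does exactly as well as one that knows the plant.
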